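# One Sample Is Better Than Many: The Query Complexity of One-Step Optimal Preference Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian optimization with preference exploration, a decision-maker compares outcomes before experiments have revealed which outcomes are achievable. The one-step Bayes optimal query is expensive to compute, so it is approximated using a single sample of the achievable set. We ask what more samples would buy, and find that in the worst case they hurt. Consider normalized linear utilities, noise-free responses, $N$ designs and target regret $\varepsilon$. With one sample, $\tilde\Theta(N^2/\varepsilon^2)$ comparisons are necessary and sufficient, and for fixed $N$ no strategy has a better rate. With $S$ samples, the cost grows linearly in $S$, up to factors polynomial in $N/\varepsilon$. The exact one-step optimal strategy needs $N^{\Theta(1/\varepsilon)}$ comparisons. The exponential gap already appears with two designs and Gaussian priors. The single-sample guarantee extends to Gaussian process utilities, continuous design spaces and probit noise.

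## 1 INTRODUCTION

Bayesian optimization with preference exploration (BOPE; Lin et al., 2022) seeks a design whose vector of outcomes has high utility to a decision-maker (DM). Outcomes are learned from experiments. The utility is learned in preference exploration (PE) stages, during which the DM compares pairs of possibly hypothetical outcomes.

Lin et al. derive a one-step Bayes optimal acquisition function, $W$, for choosing these pairs. It averages over the results of a future experiment, and there are three ways to handle this average. The first is to compute it exactly, which is too slow for a live interaction. The second is to replace it with one posterior sample and maximize the expected utility of the best option (EUBO) over the sampled outcomes. This gives their strategies EUBO-$\zeta$ and EUBO-$\tilde f$. The third is to use $S$ samples. Lin et al. close by suggesting that a more accurate approximation of $W$ might reduce the number of comparisons.

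This raises a natural question: *how does the number of comparisons needed depend on $S$?* We show that, in the worst case, the crudest approximation is the best one. For two designs and regret $\varepsilon$, the results are as follows, where $\alpha>0$ is an absolute constant.

| Strategy | Worst-case number of comparisons |
|---|---|
| Best possible | $\Theta(\varepsilon^{-2})$ |
| One sample (EUBO-$\zeta$, EUBO-$\tilde f$) | $\Theta(\varepsilon^{-2})$ |
| $2\le S\le 2^{\alpha/\varepsilon}$ samples | $\Omega(S/\log^3S+\varepsilon^{-2})$ and $O(S\varepsilon^{-2})$ |
| More samples, or exact $W$ | $2^{\Theta(1/\varepsilon)}$ |

The reason is that, with many outcomes, one balanced question may move the posterior too little to change the decision under almost any experimental result. The exact strategy then prefers a long shot, whose unlikely answer would move the posterior a long way. It nearly always receives the likely answer and learns almost nothing. The single-sample strategy overfits to one decision that it can influence, and this forces it to learn.

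**Contributions.** We establish three results.

- We give a finite-sample regret bound for EUBO-$\tilde f$ under general priors and probit noise (Theorem 1).
- We give a Gaussian problem on which maximizing $W$ takes exponentially many comparisons. So does every strategy whose one-step gain is always at least a certain exponentially small fraction of the optimum (Theorem 2).
- We bound the worst-case number of comparisons from above and below as a function of $S$ (Theorem 3).

## 2 OTHER RELATED WORK

The one-step optimality of EUBO over a known set is due to Viappiani and Boutilier (2010) and Lin et al. (2022). The closest multi-step result is that of Astudillo et al. (2023). Under regularity conditions, they prove Bayesian simple regret $o(1/m)$ after $m$ queries on a fixed, known, finite set. Wu and Gardner (2026) compute the exact one-step criterion under probit noise, also for known alternatives. We know of no earlier multi-step guarantee for EUBO with an unknown achievable set.

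Myopic value of information is known to fail when measurements are noisy or come from a restricted family (Frazier and Powell, 2010; Golovin et al., 2010; Chen et al., 2017). In our examples, responses can be noise-free and the failing strategy asks the best of *all* yes/no questions. We also match the failure with an upper bound.

The function $W$ resembles the integrated knowledge gradient for selection with covariates, whose consistency was proved by Ding et al. (2022). Analyses of Monte Carlo acquisition functions typically treat sampling as an error to be reduced (Balandat et al., 2020; Takeno, 2026). Takeno also observes that the one-sample, noise-free version of a variance reduction rule is Thompson sampling, and so has a guarantee of its own.

Three proof ideas are borrowed. Charging regret to a bounded budget of information follows Russo and Van Roy (2016). Lemma 2 combines offset symmetrization (Liang et al., 2015) with Gaussian comparison, as used by Bartlett and Mendelson (2002). The upper bound in Theorem 3(c) adapts the hyperplane rounding in Rothvoß's (2014) proof of Lovett's communication bound.

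## 3 PREFERENCE EXPLORATION WITH SAMPLED OUTCOMES

### 3.1 Outcome and Preference Models

Let $f$ be distributed according to the posterior of the outcome function, and let $Y=f(\mathcal X)\subset\mathbb R^k$ be the random achievable set. Unless stated otherwise, there are at most $N\ge2$ designs and the utility is $g(y)=\langle\theta,y\rangle$. The vector $\theta$ has an arbitrary prior and is independent of $Y$. Writing $\|Y\|=\max_{y\in Y}\|y\|$, we fix the scale by requiring
$$\mathbb E\|\theta\|^2\le1,\qquad \mathbb E\|Y\|^2\le1. \tag{1}$$

Shown a query $(y,y')\in\mathbb R^k\times\mathbb R^k$, the DM chooses $y$ with probability $\Phi\big((g(y)-g(y'))/(\sqrt2\lambda)\big)$. When $\lambda=0$, the DM chooses the better outcome and breaks ties with a fair coin. All posteriors are exact.

### 3.2 Workflow

A PE stage consists of $m$ queries. Experiments then reveal $Y$, and the outcome with the largest posterior mean utility is selected. Let $\mu_t$ be the posterior mean of $\theta$ after $t$ queries, and define
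$$U(v)=\mathbb E\max_{y\in Y}\langle v,y\rangle,\qquad R_m=\mathbb E\,U(\theta)-\mathbb E\,U(\mu_m).$$
The regret $R_m$ is the expected utility lost by not knowing $\theta$.

### 3.3 Preference Exploration Strategies

We write $\mathbb E_t$ for expectation given the first $t$ responses and all randomness used to choose the first $t+1$ queries. The one-step value of a query is
$$W_t(y,y')=\mathbb E_t\,U(\mu_{t+1}),$$
and its *gain* is $W_t(y,y')-U(\mu_t)$.

Before each query, the **$S$-sample strategy** draws fresh independent copies $Y_1,\dots,Y_S$ of $Y$. It then maximizes
$$\hat W_t(y,y')=\mathbb E_t\,\hat U(\mu_{t+1}),\qquad\text{where}\quad \hat U(v)=\frac1S\sum_{s=1}^S\max_{y\in Y_s}\langle v,y\rangle .$$
The case $S=\infty$, with $\hat U=U$, is the **exact strategy**. We define these strategies for $\lambda=0$, where maximizers exist by Lemma 1.

For any $\lambda\ge0$, **EUBO-$\tilde f$** draws one fresh copy $Y_1$ and maximizes $\mathrm{EUBO}(y,y')=\mathbb E_t\max\{g(y),g(y')\}$ over $Y_1\times Y_1$. When $\lambda=0$, it is a 1-sample strategy, again by Lemma 1.

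If all designs but one have been evaluated without noise, then $W_t$ is exactly the function $W$ of Lin et al., and EUBO-$\tilde f$ coincides with EUBO-$\zeta$. All our lower bounds for $N=2$ use instances of this kind. With several unevaluated designs, $W_t$ is the batch version of $W$ in which all of them are evaluated.

## 4 QUERY COMPLEXITY OF ONE-STEP STRATEGIES

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and logarithms are natural. Proofs are given in the supplementary material.

### 4.1 Preference Exploration With One Sample

Our first result allows nonlinear utilities and infinitely many designs. Let $g(y)=\langle\theta,\varphi(y)\rangle$ for a continuous map $\varphi$ into a separable Hilbert space, and let $Y$ be compact. Read (1) and the definition of $U$ with $\varphi(Y)$ in place of $Y$.

**Theorem 1.** *Let $Y^\circ\subseteq Y$ be a subset of at most $N$ points, chosen independently of $\theta$, and let $\eta=\mathbb E[\max_Yg-\max_{Y^\circ}g]$. For every $\lambda\ge0$ and $m\ge1$, EUBO-$\tilde f$ satisfies*
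$$R_m\le\eta+2N\left(m^{-1/2}+\lambda^{1/2}m^{-1/4}\right).$$

The subset $Y^\circ$ appears only in the analysis. With $N$ designs we can take $\eta=0$, and the bound does not depend on $k$.

The theorem also covers an RBF Gaussian process utility with constant mean, together with a continuous Gaussian process $f$ on a compact domain. Take $\theta=(1+\|\cdot\|^2)^{-k}g$ in the Sobolev space $H^k(\mathbb R^k)$, and let $\varphi(y)$ be $(1+\|y\|^2)^k$ times evaluation at $y$. Both moments in (1) are finite, so the theorem applies after rescaling. Refining a grid of designs sends $\eta$ to zero, and hence $R_m\to0$.

### 4.2 Exact Preference Exploration

Consider a status quo and $N-1$ untested designs. Each untested design has a known cost $a$ and $k$ uncertain side effects, whose weights in the utility are unknown:
$$\theta=\frac{(1,\ \xi/\sqrt k)}{\sqrt2},\qquad Y=\{0\}\cup\left\{\frac{(-a,\ z_i)}{3\sqrt k}:1\le i<N\right\}. \tag{2}$$
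Here the $z_i$ are independent $\mathcal N(0,I_k)$ vectors.

**Theorem 2.** *In (2), let $\xi\sim\mathcal N(0,I_k)$, $a=\sqrt{\log N}$ and $k\ge C\log N$. Put $L=\sqrt{k\log N}$. The following hold for every $\lambda\ge0$.*

*(a) We have $R_0\ge c\sqrt{(\log N)/k}$, and every strategy has $R_m\ge R_0/2$ for $m\le ck$.*

*(b) Suppose that the gain of each query asked is at least $e^{-2L}$ times the supremum of the gain at that step. Then*
$$R_m\ge\left(1-Ce^{-L/256}\right)R_0\qquad\text{for all }m\le e^{L/128}.$$
*When $\lambda=0$, the same bound holds for the $S$-sample strategy whenever $S\ge e^{30L}$.*

Take $N=2$ and $\lambda=0$. By Theorem 1, EUBO-$\zeta$ halves the regret in $O(k)$ queries, which is optimal by (a). The strategy it was designed to approximate makes almost no progress for $e^{\Omega(\sqrt k)}$ queries. Part (b) also shows that *every* efficient strategy must sometimes ask queries that are exponentially far from one-step optimal.

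### 4.3 Dependence on the Number of Samples

Let $m_S(N,\varepsilon)$ be the least $m$ for which the $S$-sample strategy guarantees $R_m\le\varepsilon$. The guarantee must hold for every linear instance satisfying (1) with at most $N$ designs and $\lambda=0$, in every dimension, and for every choice among maximizers.

**Theorem 3.** *There are absolute constants $\alpha,c,C>0$ such that the following hold for all $N\ge2$ and $0<\varepsilon\le c$.*

*(a) For one sample,*
$$\frac{cN^2}{\varepsilon^2\log(N/\varepsilon)}\le m_1(N,\varepsilon)\le\left\lceil\frac{N^2}{\varepsilon^2}\right\rceil .$$
*No strategy of any kind guarantees regret $\varepsilon$ with fewer than $c\varepsilon^{-2}\log N$ queries.*

*(b) For all finite $S$, $m_S(N,\varepsilon)\le\lceil7SN^3/\varepsilon^2\rceil$. For $2\le S\le2^{\alpha/\varepsilon}$, $m_S(N,\varepsilon)\ge cS/\log^3S$.*

*(c) For all $S\le\infty$, $m_S(N,\varepsilon)\le N^{C/\varepsilon}$. For $N^{\alpha/\varepsilon}\le S\le\infty$, $m_S(N,\varepsilon)\ge N^{c/\varepsilon}$.*

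For two designs, these ranges cover every $S$. All the lower bounds use Gaussian outcomes. The lower bound in (c) and the bound for arbitrary strategies also use a Gaussian prior on $\theta$. The lower bound in (b) uses a prior with finitely many DM types.

## 5 CONCLUSION

The single-sample approximation in BOPE was introduced to save computation, but it also makes the strategy explore. For a fixed number of designs and noise-free responses, it attains the best possible worst-case rate. Making the approximation exact raises the worst-case cost from polynomial to exponential in $1/\varepsilon$.

These results have limits. They concern one PE stage and exact posteriors. They use the reward that $W$ optimizes, in which the model makes the final selection. The lower bounds use many outcomes and unoptimized constants, so they do not exclude a benefit from extra samples on small problems. The exact joint dependence on $S$, $N$ and $\varepsilon$ in Theorem 3(b) remains open.

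---

# Supplementary Material

## A AUXILIARY RESULTS

Since $(\mu_t)$ is a martingale and $U$ is convex, $R_t$ is nonincreasing. By (1), $R_0\le\mathbb E\|\theta-\mu_0\|\,\mathbb E\|Y\|\le1$. Orthogonality of martingale increments gives
$$\sum_t\delta_t\le1,\qquad\text{where }\delta_t=\mathbb E\|\mu_{t+1}-\mu_t\|^2. \tag{3}$$

We use three standard Gaussian facts. Below, $Z,Z_1,Z_2,\dots$ are independent standard normals.

**(G1) Concentration and transport** (see Bobkov and Götze, 1999). Let $h$ be 1-Lipschitz and $z\sim\mathcal N(0,I)$. Then $\mathbb P(h(z)\le\mathbb Eh(z)-s)\le e^{-s^2/2}$ for $s\ge0$. For any law $\nu$, we have $\mathbb E_\nu h\le\mathbb Eh(z)+\sqrt{2\,\mathrm{KL}(\nu\|\mathcal N(0,I))}$. In particular, the mean of $\nu$ has squared norm at most twice this divergence.

**(G2) Sudakov–Fernique** (see Chatterjee, 2005). If Gaussian vectors $X,X'$ have equal means and $\mathrm{Var}(X_i-X_j)\le\mathrm{Var}(X_i'-X_j')$ for all $i,j$, then $\mathbb E\max_i X_i\le\mathbb E\max_i X'_i$.

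**(G3) Sheppard's formula.** If $\rho$ is the cosine of the angle between $v$ and $v'$, and $z\sim\mathcal N(0,I)$, then $\mathbb P(\langle z,v\rangle\ge0,\langle z,v'\rangle\ge0)=\frac14(1+\frac2\pi\arcsin\rho)$.

The first lemma is the argument of Viappiani and Boutilier (2010) and Lin et al. (2022), applied to an averaged set. Both $U$ and $\hat U$ are finite and sublinear, so each is the support function of a compact convex set.

**Lemma 1.** *Let $\lambda=0$, and let $F$ be the support function of a compact set $K$. Any maximizer of EUBO over $K\times K$ maximizes $\mathbb E_tF(\mu_{t+1})$ among all questions about $\theta$ with two possible answers.*

*Proof.* Take any question, with answer $r\in\{1,2\}$ and resulting posterior mean $v_r$. Choose $y_r\in K$ with $F(v_r)=\langle v_r,y_r\rangle$. The value of the question is $\mathbb E_t\langle\theta,y_r\rangle\le\mathrm{EUBO}(y_1,y_2)$.

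Conversely, for any $y_1,y_2\in K$, the comparison $(y_1,y_2)$ with response $r$ has value at least $\mathbb E_t\langle\mu_{t+1},y_r\rangle=\mathrm{EUBO}(y_1,y_2)$. ∎

The next lemma limits overfitting to the samples.

**Lemma 2.** *For fixed $\mu$, any $\beta>0$, and either choice of sign,*
$$\mathbb E\sup_v\Big\{\pm\big[(\hat U-U)(\mu+v)-(\hat U-U)(\mu)\big]-\beta\|v\|^2\Big\}\le\frac{\pi N}{2\beta S}.$$
*Consequently, $D=\sup_{\|v\|=1}|\hat U(v)-U(v)|$ satisfies $\mathbb ED^2\le4\pi N/S$.*

*Proof.* Write $Y_s=\{y_{s,1},\dots,y_{s,N}\}$, with repetitions allowed, and let
$$\chi_s(v)=\max_i\langle\mu+v,y_{s,i}\rangle-\max_i\langle\mu,y_{s,i}\rangle .$$
Symmetrization with independent signs $\sigma_s$ bounds the left-hand side by $\mathbb E\sup_v\{\frac2S\sum_s\sigma_s\chi_s(v)-\beta\|v\|^2\}$. Since $\mathbb E|Z|=\sqrt{2/\pi}$, Jensen's inequality bounds this by
$$\mathbb E\sup_v\Big\{\frac{\sqrt{2\pi}}S\sum_sZ_s\chi_s(v)-\beta\|v\|^2\Big\}.$$

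We have $|\chi_s(v)-\chi_s(v')|^2\le\sum_i\langle v-v',y_{s,i}\rangle^2$. Condition on the samples and apply (G2) along increasing finite subsets of a countable dense set. With independent standard normals $Z_{s,i}$, the last display is at most
$$\mathbb E\sup_v\Big\{\frac{\sqrt{2\pi}}S\Big\langle v,\sum_{s,i}Z_{s,i}y_{s,i}\Big\rangle-\beta\|v\|^2\Big\}=\frac{\pi}{2\beta S^2}\sum_{s,i}\mathbb E\|y_{s,i}\|^2\le\frac{\pi N}{2\beta S}.$$

For the second claim, take $\mu=0$. By homogeneity the supremum in the lemma equals $D_\pm^2/(4\beta)$, where $D_\pm=\sup_{\|v\|\le1}\pm(\hat U-U)(v)$. Finally, $D^2\le D_+^2+D_-^2$. ∎

Call a posterior *diffuse* if its density with respect to the prior is at most 2. Call a query *$p$-lopsided* if one of its answers has predictive probability at most $p$.

**Lemma 3.** *Suppose that, whenever the posterior is diffuse, a strategy asks a $p$-lopsided query with conditional probability at least $1-p$. If $m\le1/(2p)$, then the posterior after $m$ queries is diffuse with probability at least $1-2mp$.*

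*Proof.* Call a step routine if the answer received had predictive probability at least $1-p$. By Bayes' rule, after $t\le m$ routine steps the density is at most $(1-p)^{-t}\le(1-mp)^{-1}\le2$. Given such a history, the next step fails to be routine with probability at most $2p$. A union bound completes the proof. ∎

## B THEORETICAL RESULTS

### B.1 Proof of Theorem 1

Fix a step $t$, with sampled set $Y_1$ and corresponding subset $Y_1^\circ$. Label the query $(y,y')$ so that $x=g(y)-g(y')$ has mean $\bar x=\mathbb E_tx\le0$. Let $\hat y$ maximize the posterior mean over $Y_1$. Since the query maximizes EUBO,
$$\mathbb E_tx^+=\mathrm{EUBO}(y,y')-\mathbb E_tg(y')\ge\max_{y''\in Y_1}\mathbb E_t\big(g(y'')-g(\hat y)\big)^+\ge\frac1N\,\mathbb E_t\Big[\max_{Y_1^\circ}g-g(\hat y)\Big].$$
The set $Y_1$ is a fresh copy of $Y$, so taking expectations gives
$$\mathbb Ex^+\ge(R_t-\eta)/N. \tag{4}$$

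Let $b=1$ if the DM chooses $y$, and $b=-1$ otherwise. Given $\theta$, its mean is $\psi(x)$, where $\psi(x)=\operatorname{erf}(x/2\lambda)$ for $\lambda>0$ and $\psi=\operatorname{sign}$ for $\lambda=0$. Since $\psi$ is odd and nondecreasing, and $\bar x\le0$,
$$\mathbb E_t[b(x-\bar x)]=\mathbb E_t\big[(x-\bar x)(\psi(x)-\psi(\bar x))\big]\ge\mathbb E_t\big[x^+\psi(x^+)\big].$$

Log-concavity of $\operatorname{erfc}$ gives $\operatorname{erfc}(s)\le e^{-2s/\sqrt\pi}\le1/(1+s)$ for $s\ge0$. Hence $s\psi(s)\ge H(s):=s^2/(s+2\lambda)$, with $H(0)=0$. The function $H$ is convex and increasing on $[0,\infty)$.

On the other hand, $b$ is known after the response, so
$$\mathbb E[b(x-\bar x)]=\mathbb E\big[b\langle\mu_{t+1}-\mu_t,\varphi(y)-\varphi(y')\rangle\big]\le2\sqrt{\delta_t}$$
by Cauchy–Schwarz and (1). Jensen's inequality now gives $H(\mathbb Ex^+)\le2\sqrt{\delta_t}$.

By (3), some $t<m$ has $\delta_t\le1/m$. By (4) and $R_m\le R_t$, the number $s=(R_m-\eta)^+/N$ satisfies $s^2\le2(s+2\lambda)/\sqrt m$. Therefore $s\le2m^{-1/2}+2\lambda^{1/2}m^{-1/4}$. ∎

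### B.2 Proof of Theorem 2

We first check the normalization of (2). Since $\mathbb Ee^{\|z_i\|^2/4}=2^{k/2}$, Jensen's inequality gives $\mathbb E\max_i\|z_i\|^2\le4\log(N2^{k/2})$. Thus (1) holds whenever $\mathbb E\|\xi\|^2\le k$ and $\max\{a^2,\log N\}\le k$.

In this proof, utilities and values are multiplied by $3\sqrt{2k}$. Design $i$ then has utility $-a+\langle\xi,z_i\rangle/\sqrt k$. If the posterior mean of $\xi$ is $v$, the value of $U$ is $u(\|v\|)$, where
$$u(r)=\mathbb E\Big(\frac r{\sqrt k}\max_{i<N}Z_i-a\Big)^+ .$$
This function is convex and nondecreasing. It satisfies $u(0)=0$ and $u(r)\le\sqrt2\,ar/\sqrt k$.

**Part (a).** For large $k$ we have $\mathbb E\|\xi\|\ge0.9\sqrt k$, so the initial regret is
$$\mathbb Eu(\|\xi\|)\ge\mathbb E\Big(0.9\max_{i<N}Z_i-a\Big)^+\ge ca .$$
For the last step, the ratio of the middle term to $a$ is positive for each $N\ge2$. Its limit inferior as $N\to\infty$ is at least $0.9\sqrt2-1>0$.

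Next, $m$ binary answers carry at most $m\log2$ nats of information about $\xi$. By (G1), the posterior mean $v_m$ satisfies $\mathbb E\|v_m\|^2\le2m\log2$. Hence $\mathbb Eu(\|v_m\|)\le2a\sqrt{m/k}$. This is at most half the initial regret when $m/k$ is a small enough constant.

**Part (b).** Taking $C$ large makes both $L$ and $k/L$ as large as needed, and ensures $N\le e^L$. Put $p=2e^{-L/64}$, and suppose the current posterior $\nu$ of $\xi$ is diffuse.

*Step 1: queries that are not $p$-lopsided have value at most $e^{-15L}$.* After either answer to such a query, the density is at most $2/p=e^{L/64}$. By (G1), the new mean has squared norm at most $L/32$. For $r^2\le L/32$,
$$u(r)\le N\frac r{\sqrt k}\,\mathbb E(Z-L/r)^+\le Ne^{-L^2/(2r^2)}\le e^{-15L}.$$
The same bound holds for the current value $U(\mu_t)$.

*Step 2: the supremum of $W_t$ is at least $e^{-12L}$.* Chebyshev's inequality and diffuseness give $\nu(\|\xi\|\ge\sqrt k/2)\ge1/2$.

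Let $w=G/\|G\|$ with $G\sim\mathcal N(0,I_k)$. Fix $\xi$ with $\|\xi\|\ge\sqrt k/2$, and choose coordinates so that it points along the first axis. Suppose that
$$4\sqrt L\le G_1\le4\sqrt L+1\qquad\text{and}\qquad\sum_{j\ge2}G_j^2\le2k .$$
Then $\|G\|\le2\sqrt k$, so $\langle\xi,w\rangle\ge\sqrt L$. The displayed event has probability at least $ce^{-8L-4\sqrt L}$. By Fubini's theorem, some fixed unit vector $w$ therefore satisfies
$$\nu\big(\langle\xi,w\rangle\ge\sqrt L\big)\ge e^{-9L}.$$

Conditioned on this halfspace, the mean of $\xi$ has norm at least $\sqrt L$. Moreover,
$$u(\sqrt L)\ge a\,\mathbb P(Z\ge2\sqrt L)\ge e^{-3L}.$$
Since $u\ge0$, asking whether $\xi$ lies in the halfspace has value at least $e^{-12L}$.

When $\lambda=0$, this question is the comparison of $(-\sqrt{L/k},w)$ with $0$. When $\lambda>0$, multiply the first outcome by a factor tending to infinity. Since $\nu$ has a density, the value converges to that of the noise-free question by dominated convergence.

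*Step 3: the strategies in the statement ask lopsided queries.* A query whose gain is within a factor $e^{-2L}$ of the supremum has gain at least $e^{-2L}(e^{-12L}-e^{-15L})>e^{-15L}$. By Step 1 it is $p$-lopsided.

For the $S$-sample strategy, every query satisfies $|\hat W_t-W_t|\le3\sqrt{2k}\,D\,\mathbb E_t\|\theta\|\le6\sqrt{2k}\,D$. Here $D$ is the unscaled deviation of Lemma 2. By Steps 1 and 2, every maximizer of $\hat W_t$ is $p$-lopsided unless $12\sqrt{2k}\,D>e^{-13L}$. By Lemma 2, this event has probability at most $CkNe^{26L}/S$. That is at most $p$, because $k\le2L^2$, $N\le e^L$ and $S\ge e^{30L}$.

*Step 4: conclusion.* Let $m\le e^{L/128}$, and let $E$ be the event that the final posterior is not diffuse. Lemma 3 gives $\mathbb P(E)\le4e^{-L/128}$. By Step 1, conditional Jensen and Cauchy–Schwarz,
$$\mathbb Eu(\|v_m\|)\le e^{-15L}+\mathbb E\big[\mathbf 1_Eu(\|\xi\|)\big]\le e^{-15L}+2\sqrt2\,a\,e^{-L/256}.$$
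The left-hand side is the reduction in regret, and the initial regret is at least $ca$. ∎

### B.3 Proof of Theorem 3

We take $\alpha=1/3000$.

#### B.3.1 Upper Bounds in (a) and (b)

Let $\hat G_t=\max\hat W_t-\hat U(\mu_t)$ be the empirical gain of the chosen query. We claim that
$$\frac{R_t}{SN}\le\mathbb E\hat G_t\le\sqrt{\delta_t}. \tag{5}$$

For the first inequality, consider the EUBO query for $Y_1$. By convexity, each summand of $\hat U$ has nonnegative gain under this query. By Lemma 1, the first summand gains $1/S$ times the excess of the maximum EUBO over the largest posterior mean on $Y_1$. As in the derivation of (4), this excess has expectation at least $R_t/N$.

For the second inequality, $\hat U$ is Lipschitz with constant $\frac1S\sum_s\|Y_s\|$, whose second moment is at most 1. Now apply Cauchy–Schwarz. This inequality also holds for $S=\infty$.

With $S=1$, (3) and (5) give $R_m\le N/\sqrt m$. This is the upper bound in (a).

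For (b), apply Lemma 2 conditionally on the past, with $\mu=\mu_t$. Evaluating the supremum at $v=\mu_{t+1}-\mu_t$ gives
$$\mathbb E\hat G_t\le R_t-R_{t+1}+\beta\delta_t+\frac{\pi N}{2\beta S}.$$
Sum over $t<m$ and take $\beta=\sqrt{\pi Nm/(2S)}$. Using (3), (5) and $R_0\le1$, we obtain
$$R_m\le\frac{SN}m+\sqrt{\frac{2\pi SN^3}m}.$$
For $m\ge7SN^3/\varepsilon^2$, this is at most $(1/28+\sqrt{2\pi/7})\,\varepsilon<\varepsilon$.

#### B.3.2 Upper Bound in (c)

Suppose $R_t>\varepsilon$, and let $T=\lceil8\varepsilon^{-1}\log N\rceil$. Draw independent standard Gaussian vectors $G_1,\dots,G_T$ and form the cone
$$A=\{v:\langle G_j,v\rangle\ge0\text{ for all }j\}.$$
By Lemma 1, $\hat G_t$ is at least the empirical gain of the question "is $\theta\in A$?". This question does not depend on the samples, and $\hat U$ is unbiased. So $\mathbb E\hat G_t$ is at least the question's expected true gain.

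Write $Y=\{y_1,\dots,y_N\}$, let $\hat y\in Y$ maximize $\langle\mu_t,\cdot\rangle$, and put $d_i=y_i-\hat y$ and $x_i=\langle\theta,d_i\rangle$. Let $\rho_i$ be the cosine between $\theta$ and $d_i$, set to zero if either vector vanishes.

After the answer, one available decision rule is the following. Draw $i$ uniformly. Select $y_i$ if the answer was yes and $d_i\in A$, and select $\hat y$ otherwise. Comparing this rule with always selecting $\hat y$, and using (G3), gives
$$\mathbb E\hat G_t\ge\frac{4^{-T}}N\,\mathbb E\sum_{i=1}^Nx_iw_i,\qquad w_i=\Big(1+\frac2\pi\arcsin\rho_i\Big)^T. \tag{6}$$

If $\rho_i<0$, then $|\rho_i|w_i\le|\rho_i|e^{-2T|\rho_i|/\pi}\le\pi/(2eT)$. Also $\mathbb E[\|\theta\|\max_i\|d_i\|]\le2$. Hence the negative terms of the sum have total expected magnitude at most $N\pi/(eT)\le N\varepsilon/4$.

Let $*$ denote an index maximizing $x_i$, so that $x_*\ge0$ and $\mathbb Ex_*=R_t>\varepsilon$. The event $\rho_*<\varepsilon/4$ contributes at most $\varepsilon/2$ to this expectation. On its complement,
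$$w_*\ge\Big(1+\frac{\varepsilon}{2\pi}\Big)^T\ge e^{\varepsilon T/8}\ge N.$$
So the positive terms contribute at least $N\varepsilon/2$, and (6) gives $\mathbb E\hat G_t\ge4^{-T-1}\varepsilon$.

If $R_m>\varepsilon$, this holds for every $t<m$. Then (3) and (5) force $m\le16^{T+1}/\varepsilon^2$. Hence $m_S(N,\varepsilon)\le N^{C/\varepsilon}$.

#### B.3.3 Lower Bound in (c) and the Bound for Arbitrary Strategies

Apply Theorem 2 with $k=\lfloor c_1\varepsilon^{-2}\log N\rfloor$. Choose the constant $c_1$ small enough that $R_0>2\varepsilon$ and $30L\le\alpha\varepsilon^{-1}\log N$.

For sufficiently small $\varepsilon$, the condition $k\ge C\log N$ holds, $L\ge c\varepsilon^{-1}\log N$, and the factor in Theorem 2(b) is at least $1/2$. Theorem 2(a) gives the bound $c\varepsilon^{-2}\log N$ for every strategy. Theorem 2(b) gives $m_S(N,\varepsilon)\ge N^{c/\varepsilon}$ whenever $S\ge N^{\alpha/\varepsilon}$.

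#### B.3.4 Lower Bound in (b)

It suffices to treat $N=2$. Since $m_S\ge1$, we may assume that $S$ exceeds any given absolute constant. Put
$$\kappa=\lceil16\log S\rceil,\qquad k=\kappa^2,\qquad\ell=4\kappa,\qquad M=\Big\lfloor\frac S{200\kappa^{3/2}}\Big\rfloor,\qquad p=\frac{2\ell}M .$$

Call a list of vectors in $\mathbb R^k$ *spread* if the mean of any $\ell$ of them has squared norm at most $\kappa$. The same bound then holds for every weighted average with weights at most $1/\ell$, since such an average is a convex combination of these means.

The mean $\bar z$ of $\ell$ independent standard Gaussian vectors, or of $\ell$ independent uniform sign vectors, satisfies $\mathbb Ee^{\ell\|\bar z\|^2/4}\le2^{k/2}$. So a list of at most $S$ such vectors fails to be spread with probability at most
$$S^\ell\,2^{k/2}e^{-\ell\kappa/4}\le e^{-0.4k}. \tag{7}$$

In particular, a spread list $\xi_1,\dots,\xi_M\in\{\pm1\}^k$ exists. Use instance (2) with $a=1$ and $\xi=\xi_I$, where the type $I$ is uniform on $\{1,\dots,M\}$. Scale utilities as in §B.2, so that $u(r)=\mathbb E(rZ/\kappa-1)^+$. Every type has $U(\theta)=u_*:=\mathbb E(Z-1)^+>0.083$.

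Suppose the posterior is diffuse, and let $i$ be a type of largest posterior weight. Let $z_1,\dots,z_S$ be the fresh samples. With probability at least $1-2e^{-0.4k}-600/S\ge1-p$, all of the following hold:

1. The samples are spread. This follows from (7).
2. Every $\|z_s\|\le2\kappa$. This fails with probability at most $S2^{k/2}e^{-k}$.
3. $\frac1S\sum_s(\langle\xi_i,z_s\rangle/\kappa-1)^+\ge1/24$. This follows from Chebyshev's inequality, as the terms have mean $u_*$ and variance at most 1.

Assume these three events, and consider a query that is not $p$-lopsided. After either answer, all posterior weights are at most $2/(Mp)=1/\ell$. The posterior mean $v$ of $\xi$ therefore has $\|v\|^2\le\kappa$.

Fewer than $\ell$ samples can satisfy $\langle v,z_s\rangle>\kappa$. Otherwise the mean of $\ell$ of them would satisfy it too, contradicting event 1 and Cauchy–Schwarz. By event 2, each such sample contributes at most $2\sqrt\kappa/S$ to $\hat U$, and the other samples contribute zero. Thus the query has $\hat W_t\le8\kappa^{3/2}/S$.

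By event 3, the question "is $\xi=\xi_i$?" has empirical value at least $1/(24M)>8\kappa^{3/2}/S$. By Lemma 1, some comparison does at least as well. Hence every maximizer of $\hat W_t$ is $p$-lopsided.

Take $m=\lfloor1/(4p)\rfloor\ge cS/\log^3S$. By Lemma 3, the final posterior is diffuse with probability at least $1/2$. In that case its weights are at most $2/M\le1/\ell$, and its value is at most $u(\sqrt\kappa)\le u_*/2$. In all cases its value is at most $u_*$. Undoing the scaling,
$$R_m\ge\frac{u_*}{12\sqrt2\,\kappa}\ge\frac1{250\kappa}>\varepsilon,$$
because $\kappa\le17\log S<12\alpha/\varepsilon$.

#### B.3.5 Lower Bound for One Sample in (a)

For bounded $N$ the claim follows from §B.3.3, so assume $n=N-2\ge50$. Put
$$\gamma=3\varepsilon,\qquad k=\Big\lfloor\Big(\frac n{50\gamma}\Big)^2\Big\rfloor,\qquad m=\Big\lfloor\frac{c_2k}{\log k}\Big\rfloor,$$
where $c_2$ is a small constant. For small $\varepsilon$, the number $k$ is large, $\gamma/n\le0.02/\sqrt k$, and $\gamma\ge1/(2\sqrt k)$.

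Let $I$ be uniform on $\{1,\dots,n\}$, and let $\xi,z\sim\mathcal N(0,I_k)$, all independent. Define
$$\theta=\frac{(1,\ e_I,\ \xi/\sqrt k)}{\sqrt3},\qquad Y=\{\gamma(-1,2e_j,0):j\le n\}\cup\Big\{\pm\frac{(0,0,z)}{2\sqrt k}\Big\}.$$
This instance satisfies (1). Multiply utilities by $\sqrt3$. Design $j\le n$ then has utility $\gamma$ if $I=j$, and $-\gamma$ otherwise. The last two designs, which we call *decoys*, have utilities $\pm w$, where $w=\langle\xi,z\rangle/(2k)$. We show that EUBO-$\tilde f$ is likely to compare only the decoys.

The posterior density with respect to the prior is at most the product of the reciprocal predictive probabilities of the answers received. This product is nondecreasing, and its mean at time $m$ is at most $2^m$. With probability at least $0.9$, the density therefore stays below $10\cdot2^m$ up to time $m$.

Suppose this bound holds at time $t$, and only decoy pairs have been compared so far. Then $I$ is still uniform and independent of $\xi$. Let $B=1+\sqrt{2\log(10\cdot2^m)}$, which is at most $\sqrt k/100$. By (G1), for every unit vector $e$,
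$$\mathbb E_t\big|\|\xi\|-\sqrt k\big|\le B,\qquad\mathbb E_t|\langle\xi,e\rangle|\le B. \tag{8}$$

The decoy pair has EUBO equal to $\mathbb E_t|w|$. A pair with no decoy has negative EUBO. Every other pair has EUBO at most
$$|\mathbb E_tw|+\frac{\gamma+\mathbb E_t|w|}n+\mathbb E_t(|w|-\gamma)^+ .$$
So the decoy pair is chosen whenever
$$F(z):=\mathbb E_t\big[\min\{|w|,\gamma\}-|w|/n\big]-|\mathbb E_tw|>\gamma/n .$$

By (8), $F$ is $(B/k)$-Lipschitz, and $\|\xi\|\ge\sqrt k/2$ with posterior probability at least $0.98$. Averaging over the fresh sample $z$ gives
$$\mathbb E_zF(z)\ge\frac{0.98\,\mathbb P(|Z|\ge1)}{4\sqrt k}-\frac{\sqrt k+B}{2kn}-\frac B{2k}\ge\frac{0.06}{\sqrt k}.$$
By (G1), the decoy pair fails to be chosen with probability at most $\exp(-0.0008\,k/B^2)$. This is at most $1/(10k)$ when $c_2$ is small and $k$ is large.

Since $m\le k$, with probability at least $0.8$ all $m$ queries are decoy pairs and (8) holds at time $m$. On this event $U(\mu_m)\le B/(2k)\le\gamma/100$, whereas $U(\theta)\ge\gamma$ always. Off this event the conditional regret is nonnegative. Undoing the scaling,
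$$R_m\ge\frac{0.8\cdot0.99\,\gamma}{\sqrt3}>\varepsilon .$$
As $m\ge cN^2/(\varepsilon^2\log(N/\varepsilon))$, this completes the proof of Theorem 3. ∎
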